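# A Short Proof of the Transient Performance Formulas for Distributed Power-Imbalance Allocation Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the formulas of Xi, Lin and van Schuppen for the $\mathcal H_2$ norms of a power system under *Distributed Power-Imbalance Allocation Control* (DPIAC). The setting is theirs: a linearized, connected, lossless network with identical machines, unit control prices, and communication weights equal to the line weights. In each network mode, we express the frequency and the control input through one auxiliary signal. Integration by parts in the swing equation then gives three scalar equations, which are solved by substitution. No Lyapunov equation, table of integrals or Routh–Hurwitz test is needed. The argument also removes the restriction $k_2=4k_1$ on the gain coefficients. The published formulas for the frequency deviation and the control cost are recovered exactly. The one for the coherence of the marginal costs contains an erroneous factor $m^{-2}$, where $m$ is the inertia, and we prove it in corrected form.

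## 1. Introduction

An imbalance between generation and demand moves the frequency of a power system away from its nominal value. Primary control synchronizes the machines, and secondary control removes the remaining offset [1]. Several secondary control laws also share the required power among the generators at minimal cost, e.g., [2, 3]. Two such laws, designed with the transient phase in mind, are the centralized *Gather-Broadcast Power-Imbalance Allocation Control* (GBPIAC) and its distributed counterpart DPIAC [4].

The transient performance of a linearized network is commonly measured by an $\mathcal H_2$ norm. Bamieh and Gayme [5] computed such a norm for identical machines by diagonalizing the Laplacian matrix, and related formulas are known for distributed integral controllers [6, 7]. For DPIAC, the main theorem of Xi, Lin and van Schuppen [8, Theorem 4.6] gives the norms of the frequency deviation, the control input and the differences of the marginal costs. It assumes homogeneous parameters, matching power and communication networks, and $k_2=4k_1$.

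The difficulty of that theorem is that each mode has order four. The proof in [8], the only one known to us, leads to symbolic Lyapunov equations with ten unknowns each. Their solutions are not displayed, and stability is taken from [4]. One could instead use a general formula for the norm of a fourth-order transfer function, available from the classical tables and recursions [9, 10] or from [11, Lemma 2]. That formula contains the main computation. One must still verify stability, treat separately the modes whose denominator vanishes at the origin, and simplify the result.

In this paper we integrate the second-order swing equation itself against three multipliers. The tools are classical. The diagonalization is that of [5, 8], and the auxiliary signal is a partial state in the sense of polynomial system theory [12]. Multiplying a differential equation by a solution and its derivatives is an old way to evaluate quadratic integrals, often attributed to Mandelstam. What we add is a choice of equation and multipliers that makes the computation triangular. In the setting of [8] (Assumption 3.3 below), the contributions are:

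(i) a self-contained proof of the formulas for DPIAC, including the convergence of the integrals, which can be checked by hand;

(ii) the same formulas, with no additional work, for all $k_1,k_2>0$ and $k_3\ge0$, and their exact form for any disturbance matrix;

(iii) a correction of the third formula of [8, Theorem 4.6], which as printed holds only for $m=1$.

Section 2 recalls the control laws and Section 3 states the problem. Section 4 contains the proofs, with the whole modal computation in Lemma 4.2. Section 5 gives an exact example, and Section 6 concludes.

## 2. The secondary frequency control laws

Consider $n\ge2$ synchronous machines joined by a connected lossless network,
$$
\dot\theta_i=\omega_i,\qquad
M_i\dot\omega_i=P_i-D_i\omega_i-\sum_jK_{ij}\sin(\theta_i-\theta_j)+u_i. \tag{1}
$$
Node $i$ has phase angle $\theta_i$, frequency deviation $\omega_i$, inertia $M_i$, droop coefficient $D_i$ and power injection $P_i$. The line weights satisfy $K_{ij}=K_{ji}\ge0$. The control input $u_i$ has cost $\frac12\alpha_iu_i^2$ and marginal cost $\alpha_iu_i$.

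The following laws are from [4]. Throughout, $k_1,k_2>0$ and $k_3\ge0$.

**Definition 2.1 (GBPIAC).** With $\alpha_s=(\sum_i\alpha_i^{-1})^{-1}$, the central controller is
$$
\dot\eta_s=\sum_iD_i\omega_i,\qquad
\dot\xi_s=-k_1\Big(\sum_iM_i\omega_i+\eta_s\Big)-k_2\xi_s,\qquad
u_i=\frac{\alpha_s}{\alpha_i}k_2\xi_s. \tag{2}
$$

**Definition 2.2 (DPIAC).** With communication weights $l_{ij}=l_{ji}\ge0$, the controller at node $i$ is
$$
\dot\eta_i=D_i\omega_i+k_3\sum_jl_{ij}(\alpha_iu_i-\alpha_ju_j),\qquad
\dot\xi_i=-k_1(M_i\omega_i+\eta_i)-k_2\xi_i,\qquad
u_i=k_2\xi_i. \tag{3}
$$

For $k_3=0$ the law (3) is decentralized.

## 3. Problem formulation

**Problem 3.1.** Express the transient performance of the frequency deviation, the control cost and the coherence of the marginal costs in terms of the gain coefficients.

The performance is measured as follows.

**Definition 3.2.** Let a linear time-invariant system with input $\mathbf w$ and output $\mathbf y$ have transfer matrix $\mathbf G(\mathbf y,\mathbf w)$ and impulse response $\mathbf H(t)$. Its squared $\mathcal H_2$ norm is
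$$
\|\mathbf G(\mathbf y,\mathbf w)\|_2^2=\int_0^\infty\operatorname{tr}\big(\mathbf H(t)^T\mathbf H(t)\big)\,dt.
$$

For every realization with a Hurwitz state matrix, this equals the Gramian expression used in [8]. The integral is unaffected by the common rotation of the phase angles, which none of our outputs observes.

**Assumption 3.3.** For all $i$, $M_i=m>0$, $D_i=d>0$ and $\alpha_i=1$. For DPIAC, also $l_{ij}=K_{ij}$ for all $i,j$.

This is the assumption of [8], and it is in force from now on. As in [8], we replace the sine by its argument and model the injections by $\mathbf B\mathbf w$. Then (1) becomes
$$
\dot{\boldsymbol\theta}=\boldsymbol\omega,\qquad
m\dot{\boldsymbol\omega}+d\boldsymbol\omega+\mathbf L\boldsymbol\theta=\mathbf u+\mathbf B\mathbf w, \tag{4}
$$
where $\mathbf L$ is the Laplacian matrix of the weights $K_{ij}$. With $\mathbf 1$ the all-ones vector, GBPIAC reads
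$$
\dot\eta_s=d\,\mathbf 1^T\boldsymbol\omega,\qquad
\dot\xi_s=-k_1(m\mathbf 1^T\boldsymbol\omega+\eta_s)-k_2\xi_s,\qquad
\mathbf u=\frac{k_2\xi_s}{n}\mathbf 1. \tag{5}
$$
In terms of $\mathbf u=k_2\boldsymbol\xi$, DPIAC reads
$$
\dot{\boldsymbol\eta}=d\boldsymbol\omega+k_3\mathbf L\mathbf u,\qquad
\dot{\mathbf u}=-k_1k_2(m\boldsymbol\omega+\boldsymbol\eta)-k_2\mathbf u. \tag{6}
$$

We write $\mathbf G_c$ for the transfer matrices of (4), (5), and $\mathbf G_d$ for those of (4), (6). The three outputs in Problem 3.1 are $\boldsymbol\omega$, $\mathbf u$ and $\mathbf L\mathbf u$. For $k_2=4k_1$, the last is the output $4k_1\mathbf L\boldsymbol\xi$ of [8].

## 4. The transient performance analysis

We first reduce the network to scalar modes and then compute the norms of one mode. The theorems for both control laws follow from these two lemmas.

Since the network is connected, $\mathbf L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Choose orthonormal eigenvectors $\mathbf Q_1=\mathbf 1/\sqrt n,\mathbf Q_2,\dots,\mathbf Q_n$. For real functions, write $\langle f,h\rangle=\int_0^\infty fh\,dt$ and $\|f\|^2=\langle f,f\rangle$.

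**Lemma 4.1.** *Suppose that each $\mathbf Q_i^T\mathbf y$ is the output of a linear time-invariant system with the single input $\mathbf Q_i^T\mathbf B\mathbf w$ and impulse response $h_i$. Then*
$$
\|\mathbf G(\mathbf y,\mathbf w)\|_2^2=\sum_{i=1}^n\beta_i\|h_i\|^2,\qquad \beta_i=\mathbf Q_i^T\mathbf B\mathbf B^T\mathbf Q_i. \tag{7}
$$

*Proof:* The impulse response is $\mathbf H=\sum_ih_i\mathbf Q_i\mathbf Q_i^T\mathbf B$. By orthonormality, $\operatorname{tr}(\mathbf H^T\mathbf H)=\sum_i\beta_ih_i^2$. $\square$

Multiplying (4) and (6) by $\mathbf Q_i^T$ replaces $\mathbf L$ by $\lambda=\lambda_i$. The impulse response of this mode is the solution of
$$
\dot\theta=\omega,\qquad m\dot\omega+d\omega+\lambda\theta=u, \tag{8a}
$$
$$
\dot\eta=d\omega+k_3\lambda u,\qquad \dot u=-k_1k_2(m\omega+\eta)-k_2u, \tag{8b}
$$
$$
\omega(0)=1/m,\qquad \theta(0)=\eta(0)=u(0)=0. \tag{8c}
$$
We use the abbreviations
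$$
\begin{aligned}
g&=k_1k_2, &\qquad \sigma&=d+k_2m, &\qquad \delta&=mc-\lambda,\\
c&=gk_3\lambda, & \tau&=k_2\lambda+d(c+g), & r&=\delta-k_1d.
\end{aligned}\tag{9}
$$

**Lemma 4.2.** *Let $m,d,k_1,k_2>0$ and $k_3,\lambda\ge0$, and define*
$$
b_1=(\sigma+k_1m)\tau+\delta r,\qquad
b_2=\tfrac12k_1g(m^2\tau+d^2\sigma),\qquad
e=db_1+gm(m\tau+dr). \tag{10}
$$
*Then $e>0$, and the solution of (8) satisfies*
$$
\|\omega\|^2=\frac{b_1}{2me},\qquad \|u\|^2=\frac{b_2}{e}.
$$

*Proof:* **Step 1: the auxiliary signal.** Put $p=ms^2+ds$ and $q=s^2+k_2s+c$. Taking Laplace transforms in (8) and eliminating $\hat\omega=s\hat\theta$ and $\hat\eta$ gives
$$
(p+\lambda)\hat\theta=\hat u+1,\qquad q\hat u=-gp\hat\theta.
$$
Hence $\hat\theta=q/\Delta$ and $\hat u=-gp/\Delta$, where
$$
\Delta=(p+\lambda)(q+g)-g\lambda.
$$
Let $v$ be the function with transform $s/\Delta$, and let $V(t)=\int_0^tv$. Since $\Delta$ has degree four, $v(0)=\dot v(0)=0$. Therefore
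$$
\omega=\ddot v+k_2\dot v+cv,\qquad
\theta=\dot v+k_2v+cV,\qquad
u=-g(m\dot v+dv). \tag{11}
$$

**Step 2: decay.** If $\operatorname{Re}s\ge0$ and $\operatorname{Im}s>0$, then $p+\lambda$ and $q+g$ both have positive imaginary part. Their product is nonzero with argument in $(0,2\pi)$, so it differs from $g\lambda\ge0$. Thus $\Delta(s)\ne0$, and by conjugation the same holds if $\operatorname{Im}s<0$. Also $\Delta(s)>0$ for real $s>0$, and $\Delta'(0)=\tau>0$, so a zero at the origin is at most simple.

All poles of $s/\Delta$ therefore have negative real part, and $v$ and its derivatives decay exponentially. By (11), so do $\omega$, $\dot\omega$ and $u$, while $\theta$ and $V$ are bounded. Then $\lambda\theta\to0$ by (8a), and $\lambda cV\to0$ by (11). Integrating exact derivatives, we obtain
$$
\langle v,\dot v\rangle=\langle\dot v,\ddot v\rangle=\langle\lambda cV,v\rangle=\langle\lambda\theta,\omega\rangle=0. \tag{12}
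$$

**Step 3: three multipliers.** Put $X=\|v\|^2$, $Y=\|\dot v\|^2$ and $W=\|\omega\|^2$, and abbreviate $R=cX-Y$. From (11), (12) and $\langle\ddot v,v\rangle=-Y$,
$$
\langle\omega,v\rangle=R,\qquad
\langle\omega,\dot v\rangle=k_2Y,\qquad
\langle\lambda\theta,v\rangle=\lambda k_2X.
$$
Integration by parts, with $\ddot v=\omega-k_2\dot v-cv$ in the last identity, gives
$$
\langle\dot\omega,v\rangle=-k_2Y,\qquad
\langle\lambda\theta,\dot v\rangle=-\lambda R,\qquad
\langle\dot\omega,\dot v\rangle=-\langle\omega,\ddot v\rangle=k_2^2Y+cR-W.
$$
Finally, $\langle m\dot\omega,\omega\rangle=-1/(2m)$ by (8c). Now take the inner product of the swing equation
$$
m\dot\omega+d\omega+\lambda\theta=-g(m\dot v+dv)
$$
with $v$, $\dot v$ and $\omega$ in turn:
$$
-mk_2Y+dR+\lambda k_2X=-gdX, \tag{13a}
$$
$$
m(k_2^2Y+cR-W)+dk_2Y-\lambda R=-gmY, \tag{13b}
$$
$$
-\frac1{2m}+dW=-g(mk_2Y+dR). \tag{13c}
$$

**Step 4: substitution.** Equation (13a) says $\sigma Y=\tau X$. Put $\kappa=k_2X/\sigma\ge0$. Since $c\sigma-\tau=k_2r$,
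$$
k_2X=\sigma\kappa,\qquad k_2Y=\tau\kappa,\qquad R=r\kappa.
$$
Equation (13b) now reads
$$
mW=(\sigma+k_1m)k_2Y+\delta R=b_1\kappa,
$$
and (13c), multiplied by $m$, reads
$$
\tfrac12=\big(db_1+gm(m\tau+dr)\big)\kappa=e\kappa.
$$
Hence $e>0$, $\kappa=1/(2e)$ and $W=b_1/(2me)$. By (11) and (12),
$$
\|u\|^2=g^2(m^2Y+d^2X)=2b_2\kappa=b_2/e.\qquad\square
$$

For $\lambda=0$ we have $c=\delta=0$, $\tau=dg$ and $r=-k_1d$. Then $b_1=dg(\sigma+k_1m)$, $e=dg(d\sigma+gm^2)$ and $b_2=k_1e/2$. The zero mode therefore has
$$
\|\omega\|^2=W_0:=\frac{d+(k_1+k_2)m}{2m(d^2+k_2md+k_1k_2m^2)},\qquad \|u\|^2=\frac{k_1}{2}. \tag{14}
$$
For $k_2=4k_1$ this becomes
$$
W_0=\frac{d+5mk_1}{2m(2k_1m+d)^2}. \tag{15}
$$

### 4.1. Transient performance analysis for GBPIAC

The centralized controller acts on the zero mode only. For $k_2=4k_1$, the next result is [8, Theorem 4.2].

**Theorem 4.3.** *For the closed-loop system (4), (5) with $\mathbf B=\mathbf I_n$ and $k_1,k_2>0$,*
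$$
\|\mathbf G_c(\boldsymbol\omega,\mathbf w)\|_2^2=W_0+\frac{n-1}{2md},\qquad
\|\mathbf G_c(\mathbf u,\mathbf w)\|_2^2=\frac{k_1}{2}.
$$

*Proof:* The variables $\mathbf Q_1^T\boldsymbol\theta$, $\mathbf Q_1^T\boldsymbol\omega$, $\eta_s/\sqrt n$ and $\mathbf Q_1^T\mathbf u$ have impulse response (8) with $\lambda=0$, so (14) applies. For $i\ge2$ we have $\mathbf Q_i^T\mathbf u=0$. The mode is then the damped oscillator $m\dot\omega+d\omega+\lambda_i\theta=0$ with $\theta(0)=0$ and $\omega(0)=1/m$. Taking the inner product with $\omega$ gives $d\|\omega\|^2=1/(2m)$. Now apply Lemma 4.1 with all $\beta_i=1$. $\square$

### 4.2. Transient performance analysis for DPIAC

We come to the main theorem. Let $b_{1i},b_{2i},e_i$ be the values of (10) at $\lambda=\lambda_i$.

**Theorem 4.4.** *For the closed-loop system (4), (6) with $\mathbf B=\mathbf I_n$, $k_1,k_2>0$ and $k_3\ge0$,*
$$
\|\mathbf G_d(\boldsymbol\omega,\mathbf w)\|_2^2=W_0+\frac1{2m}\sum_{i=2}^n\frac{b_{1i}}{e_i}, \tag{16a}
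$$
$$
\|\mathbf G_d(\mathbf u,\mathbf w)\|_2^2=\frac{k_1}{2}+\sum_{i=2}^n\frac{b_{2i}}{e_i}, \tag{16b}
$$
$$
\|\mathbf G_d(\mathbf L\mathbf u,\mathbf w)\|_2^2=\sum_{i=2}^n\frac{\lambda_i^2b_{2i}}{e_i}. \tag{16c}
$$
*If $k_2=4k_1$, then $W_0$ is given by (15), and the coefficients are those of [8, Theorem 4.6]:*
$$
\begin{aligned}
b_{1i}&=\lambda_i^2(4k_1^2k_3m-1)^2+4dmk_1^3+k_1(d+4k_1m)(4d\lambda_ik_1k_3+5\lambda_i+4dk_1),\\
b_{2i}&=2dk_1^3(d+2k_1m)^2+2\lambda_ik_1^4m^2(4k_1k_3d+4),\\
e_i&=d\lambda_i^2(4k_1^2k_3m-1)^2+16d\lambda_ik_1^4k_3m^2+d^2\lambda_ik_1\\
&\qquad+4k_1(d+2k_1m)^2(dk_1+\lambda_i+d\lambda_ik_1k_3).
\end{aligned}\tag{17}
$$

*Proof:* Lemmas 4.1 and 4.2, together with (14), give (16a) and (16b). They also give (16c), because $\mathbf Q_i^T\mathbf L\mathbf u=\lambda_i\mathbf Q_i^T\mathbf u$.

It remains to rewrite (10) as (17). By (9),
$$
m\tau-d\delta=\lambda\sigma+gmd,\qquad k_1\lambda\sigma+gm\delta=gm^2c+k_1d\lambda.
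$$
Consequently
$$
\begin{aligned}
b_1&=\delta^2+\sigma\tau+k_1(m\tau-d\delta)=\delta^2+k_1gmd+\sigma(\tau+k_1\lambda),\\
b_2&=\tfrac12k_1gd(d\sigma+gm^2)+\tfrac12k_1gm^2(k_2\lambda+dc),\\
e&=d\delta^2+d(k_1\lambda\sigma+gm\delta)+(d\sigma+gm^2)\tau\\
&=d\delta^2+dgm^2c+d^2\lambda k_1+(d\sigma+gm^2)\tau.
\end{aligned}
$$
For $k_2=4k_1$ we have $g=4k_1^2$, $c=4k_1^2k_3\lambda$, $\sigma=d+4k_1m$, and
$$
\delta=\lambda(4k_1^2k_3m-1),\qquad
\tau=4k_1(dk_1+\lambda+d\lambda k_1k_3),\qquad
d\sigma+gm^2=(d+2k_1m)^2.
$$
Inserting these gives (17) term by term. $\square$

**Remark 4.5.** In [8, Eq. (24c)], the summand of (16c) is printed as $\lambda_i^2b_{2i}/(m^2e_i)$. The sum in (16c) is positive, so the printed formula is false unless $m=1$. The third bound of [8, Theorem 4.7] needs the same correction. The factor does not involve the gains, so it does not affect how the norm depends on them.

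Correlated disturbances of unequal strength only change the weights of the modes.

**Theorem 4.6.** *For any real matrix $\mathbf B$ with $n$ rows, Theorems 4.3 and 4.4 hold with the contribution of mode $i$ multiplied by $\beta_i=\mathbf Q_i^T\mathbf B\mathbf B^T\mathbf Q_i$. In particular, let $\mathbf B$ be symmetric positive definite with extreme eigenvalues $\gamma_{\min}$ and $\gamma_{\max}$. Then each squared norm lies between $\gamma_{\min}^2$ and $\gamma_{\max}^2$ times its value for $\mathbf B=\mathbf I_n$.*

*Proof:* The modal impulse responses do not depend on $\mathbf B$, so the first claim is (7). For the second, $\beta_i=\mathbf Q_i^T\mathbf B^2\mathbf Q_i\in[\gamma_{\min}^2,\gamma_{\max}^2]$, and all terms of (7) are nonnegative. $\square$

This recovers [8, Theorems 4.5 and 4.7], with the correction of Remark 4.5.

### 4.3. Comparison of the two control laws

The comparison made in [8] can be read directly from (10). Take $\mathbf B=\mathbf I_n$ and fix $k_1,k_2>0$. Since $b_{2i}$ and $e_i$ are positive,
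$$
\|\mathbf G_c(\mathbf u,\mathbf w)\|_2<\|\mathbf G_d(\mathbf u,\mathbf w)\|_2.
$$
For $\lambda>0$, the coefficient $b_1$ is quadratic in $k_3$ with leading coefficient $(mg\lambda)^2$, whereas $b_2$ and $e-db_1$ are affine in $k_3$. Hence $b_1/e\to1/d$ and $b_2/e=O(k_3^{-1})$ as $k_3\to\infty$. In this limit (16a) and (16b) tend to the values for GBPIAC, and (16c) is $O(k_3^{-1})$.

## 5. An example

The following check is not part of the proof. Take two machines with
$$
K_{12}=\tfrac12,\quad m=2,\quad d=1,\quad k_1=\tfrac12,\quad k_2=2,\quad k_3=1,\quad \mathbf B=\mathbf I_2.
$$
Then $\lambda_2=1$. For this mode $g=c=\delta=1$, $\sigma=5$, $\tau=4$ and $r=\frac12$, so $b_1=\frac{49}2$, $b_2=\frac{21}4$ and $e=\frac{83}2$. Lemma 4.2 gives
$$
\|\omega\|^2=\frac{49}{332},\qquad \|u\|^2=\frac{42}{332}.
$$

In the coordinates $(\theta,\omega,\eta,u)$, the mode has input vector $\mathbf b=(0,\frac12,0,0)^T$. Its state matrix and controllability Gramian are
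$$
\mathbf A=\begin{bmatrix}0&1&0&0\\-\frac12&-\frac12&0&\frac12\\0&1&0&1\\0&-2&-1&-2\end{bmatrix},\qquad
\mathbf P=\frac1{332}\begin{bmatrix}82&0&-2&-16\\0&49&16&-34\\-2&16&8&-16\\-16&-34&-16&42\end{bmatrix}.
$$
Indeed, $\det(s\mathbf I-\mathbf A)=\Delta(s)/2$ and $\Delta(0)=1$, so $\mathbf A$ is Hurwitz by Step 2. Direct multiplication gives $\mathbf A\mathbf P+\mathbf P\mathbf A^T+\mathbf b\mathbf b^T=\mathbf 0$.

The second and fourth diagonal entries of $\mathbf P$ agree with the lemma. In particular, $\|\mathbf G_d(\mathbf L\mathbf u,\mathbf w)\|_2^2=\lambda_2^2P_{44}=21/166$, as (16c) states. The expression printed in [8] gives $21/664$.

## 6. Conclusion

For the linearized system under Assumption 3.3, the $\mathcal H_2$ norms of DPIAC follow from the three identities (13). The first fixes the ratio of two integrals, the second gives the numerator $b_1$, and the third, the energy balance of the machine, gives the denominator $e$. The same computation covers the zero mode, the decentralized law and all positive $k_1,k_2$.

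Heterogeneous machines and general communication networks do not decouple into the modes (8), and they are not treated here.
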